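# A Square-Root Law for Generic Target Identifiability Using Widely Separated Antenna Arrays Under the Stochastic Signal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—The number of targets that can be located by a radar with widely separated arrays is studied. The radar has $M=M_tM_r$ transmit-to-receive paths, $L_r$ elements per receiving array and $N$ samples per path. The reflectivities are Gaussian and independent across paths, with a common, entirely unknown covariance matrix. The results hold for almost every planar scene and almost every waveform in a sufficiently rich multicarrier family.

For $Q$ stationary targets and $M\ge4$, the Fisher information matrix is shown to be nonsingular if $Q\le L_r\lfloor N\sqrt M\rfloor-1$ and singular if $Q\ge\lfloor L_rN\sqrt M\rfloor$. This settles every $Q$ when $L_r=1$ or $M$ is a perfect square, and otherwise leaves at most $L_r-1$ values. For $Q\ge L_r\lceil N\sqrt M\rceil$ the information about the positions is zero. The deterministic model, in contrast, supports fewer than $L_rN$ targets for every $M$.

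For almost every placement of the arrays, scenes in the first range are also globally identifiable, except possibly when $Q=L_rN\sqrt M-1$. A square-root law for nonsingularity is also proved with unknown velocities when $M\ge36$ and $N\ge2$.

**Index Terms**—Distributed arrays, multiple-input multiple-output (MIMO) radar, identifiability, Cramér-Rao lower bound (CRLB), maximum likelihood (ML) estimation.

## I. Introduction

A MIMO radar with widely separated antennas views a scene over many paths, on which the targets fade independently [1]. Khomchuk, Blum and Bilik [2] replaced each antenna by an array. They derived the multiple-target CRLB under a stochastic and a deterministic model, and examined ML estimation as the number or size of the arrays grows. The number of targets $Q$ is fixed in their analysis. This paper asks how large it can be.

Each path delivers $n=L_rN$ complex samples. In the deterministic model each path also brings $Q$ unknown reflectivities, so $Q<n$ however many paths there are. In the stochastic model of [2], all paths share one unknown $Q\times Q$ covariance matrix. There, this coupling is what prevents the CRLB from being simplified. We show that it also raises the limit on $Q$ to about $n\sqrt M$, for generic scenes and waveforms and $M\ge4$.

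For a single array with unrestricted source correlations, the classical uniqueness results require fewer sources than sensors [3]. Colocated MIMO radar raises the limit through a coherent virtual array [4], which independent fading rules out. Sheinvald and Wax [5] combined covariance matrices of different sensor subsets to find more sources than receivers. The closest identifiability theorem is that of Suleiman, Parvazi, Pesavento and Zoubir [6], who showed that noncoherent subarrays can jointly identify more sources than any one of them. Their condition is a sufficient one, based on the Kruskal rank of a co-array manifold, and assumes uncorrelated sources. They extend the ML estimator and the CRLB to correlated sources. Recovery of a covariance matrix from several known compressions has also been studied [7], whereas here the compressions depend on the unknown positions. We know of no earlier threshold for localization over noncoherent paths with an unrestricted common covariance matrix.

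There are $Q^2+2Q+1=(Q+1)^2$ real unknowns and $Mn^2$ real covariance entries, so $Q\le n\sqrt M-1$ is necessary for a nonsingular Fisher information matrix (FIM). The difficulty is sufficiency, which in fact fails for $M=2$.

For generic scenes and waveforms, this paper establishes: a) sufficiency of the count for stationary targets and $M\ge4$, exactly if $L_r=1$ or $M$ is a square, and to within $L_r-1$ targets otherwise; b) the loss of all position information just above that threshold; c) an extension to unknown velocities for $M\ge36$ and $N\ge2$; d) global uniqueness for generic placements in the range obtained in a), whenever the count is strict. The proofs use the geometric rank of tensors [9], Edmonds' greedy inequality [10], and a transversality argument of the kind used in [11].

Section II gives the model. Section III treats the CRLB, and Section IV treats uniqueness and ML estimation. Section V evaluates the limits for the configurations of [2], and Section VI concludes. The proofs are in Appendices A–E, and the standard facts F1–F5 that they use are in Appendix F.

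## II. Signal Model

The transmitting and receiving arrays have centers $x_k$, $k\le M_t$, and $y_l$, $l\le M_r$, in the plane. A path is denoted by $m=(k,l)$. We write
$$M=M_tM_r,\qquad \mu=\sqrt M,\qquad L=L_r,\qquad n=LN .$$
The targets lie in a bounded connected open set $\mathcal D$ whose closure contains no array center. Except in Theorem 2, they are stationary, and the parameter of interest is $\psi=(p^1,\dots,p^Q)\in\mathcal D^Q$, with $Q\ge1$.

As in [2], the delay and the steering vector of a target at $p$ are
$$\tau_m(p)=\frac{|p-x_k|+|p-y_l|}{c},\qquad 
h_m(p)=g_m(p)\,a_l(p)\otimes\big[s_k(i\Delta t-\tau_m(p))\big]_{i=1}^N .\tag{1}$$
Here $a_l(p)\in\mathbb C^L$ is the response of receiver $l$ at the bearing of $p$. The known gain $g_m$ collects the energy, the propagation loss and the transmit beam pattern. The returns of different transmitters are taken to be separated, for example by time slots.

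*Assumption 1 (Stochastic signal model):* The received vectors $r_m$ are independent, zero-mean, circular Gaussian, with covariance matrices
$$R_m=H_mAH_m^H+\sigma^2I_n,\qquad H_m=[h_m(p^1),\dots,h_m(p^Q)].\tag{2}$$
The matrix $A\succ0$ and the power $\sigma^2>0$ are unknown and common to all paths.

*Assumption 2 (Arrays):* The array centers are distinct. Each $g_m$ is real-analytic on $\mathcal D$ and not identically zero. The entries of each $a_l$ are linearly independent analytic functions of the bearing, as they are for a uniform linear array.

*Assumption 3 (Waveforms):* Over the observed interval,
$$s_k(t)=s_k^0(t)+\sum_{i=0}^{D-1}u_{ki}\,e^{j2\pi if_0t},\qquad D\ge2M_rNQ .\tag{3}$$
The nominal waveform $s_k^0$ is any smooth function. The period $1/f_0$ exceeds the length of an interval containing all arguments of $s_k$ in (1). The coefficients $u=(u_{ki})$ are known to the receivers.

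"Almost every" and "generic" refer to Lebesgue measure. A property of almost every $u$ therefore holds for arbitrarily small perturbations of any nominal waveform.

Almost every $\psi$ has the following properties.

- (G1) All $g_m(p^q)$ are nonzero.
- (G2) At each $p^q$, the $M$ gradients $\nabla\tau_m$ are pairwise linearly independent.
- (G3) For each $k$, the $M_rQ$ delays $\tau_{kl}(p^q)$ are distinct modulo $\Delta t$, and none is congruent to a baseline delay $|x_k-y_{l'}|/c$.

These follow from F1. For (G2), note that the level curves of two different delays are ellipses with different pairs of foci, so they share no arc.

Put $a_l^q=a_l(p^q)$ and
$$b_m^q=g_m(p^q)\big[s_k(i\Delta t-\tau_m(p^q))\big]_i,\qquad 
\dot b_m^q=-g_m(p^q)\big[s_k'(i\Delta t-\tau_m(p^q))\big]_i .\tag{4}$$
Under (G1) and (G3), Hermite interpolation in the variable $e^{j2\pi f_0t}$ shows that the affine map $u\mapsto(b,\dot b)$ is onto. Hence a statement proved for almost every $(b,\dot b)$ holds for almost every $u$. The proofs treat $b$ and $\dot b$ as free variables.

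## III. CRLB

Let $\mathbb H$ be the real vector space of $M$-tuples of $n\times n$ Hermitian matrices, so that $\dim\mathbb H=Mn^2$. The FIM of $(\psi,A,\sigma^2)$ is the Gram matrix of the partial derivatives of $R=(R_m)_m$ in the inner product
$$\langle X,Y\rangle=\sum_m\operatorname{Tr}\{R_m^{-1}X_mR_m^{-1}Y_m\}.$$
The derivatives with respect to the nuisance parameters span
$$\mathcal N=\{(H_mXH_m^H+\epsilon I_n)_m:\ X=X^H,\ \epsilon\in\mathbb R\}.\tag{5}$$
The information matrix $\mathcal I_s$ for $\psi$ is the Gram matrix of the $\psi$-derivatives after projection onto $\mathcal N^\perp$. The FIM is nonsingular exactly when $\dim\mathcal N=Q^2+1$ and $\mathcal I_s$ is nonsingular. In that case $\mathcal I_s^{-1}$ is the stochastic CRLB of [2].

### A. Stochastic Model

#### 1) Stationary targets

**Theorem 1.** *Let Assumptions 1–3 hold and let $M\ge4$. For almost every $(\psi,u,A)$ and every $\sigma^2>0$:*

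*(a) if $Q\le L\lfloor N\sqrt M\rfloor-1$, the FIM is nonsingular;*

*(b) if $Q\ge\lfloor LN\sqrt M\rfloor$, the FIM is singular;*

*(c) if $Q\ge L\lceil N\sqrt M\rceil$, then $\mathcal I_s=0$. Moreover, every $\tilde\psi$ sufficiently near $\psi$ produces the same data distribution with some $\tilde A\succ0$.*

If $L=1$ or $M$ is a perfect square, the FIM is therefore generically nonsingular if and only if
$$Q\le\lfloor L_rN\sqrt{M_tM_r}\rfloor-1 .\tag{6}$$
For square $M$ the transition is abrupt. With $n\sqrt M-1$ targets every coordinate has a finite CRLB, and one more target removes all position information. The theorem applies to every placement allowed by Assumption 2, including the symmetric placements of [2].

The proof rests on two lemmas. The first concerns unstructured compressions. It is a statement about homomorphisms between general representations of a star-shaped quiver, and so falls within Schofield's theory [8]. Appendix A gives a short direct proof.

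**Lemma 1.** *Let $M\ge4$. For almost all $B_m\in\mathbb C^{N\times K}$ and $C_m\in\mathbb C^{N\times K'}$, the map $X\mapsto(B_mXC_m^H)_{m=1}^M$ is injective if $K,K'\le\mu N$ and surjective if $K,K'\ge\mu N$. The same holds for $X\mapsto(B_mXB_m^H)_m$ between Hermitian matrices.*

The second lemma bounds from below what any set of echoes adds to the nuisance space. For a target-path pair $(q,m)$ and $z\in\mathbb C^N$, let $E_{qm}(z)\in\mathbb H$ be the derivative of $R$ when $b_m^q$ moves in the direction $z$. Its only nonzero component is the $m$th, which equals
$$(a_l^q\otimes z)(H_m[A]_q)^H+(H_m[A]_q)(a_l^q\otimes z)^H,$$
where $[A]_q$ is column $q$ of $A$. For a set $S$ of pairs, define
$$\mathcal V(S)=\mathcal N+\sum_{(q,m)\in S}E_{qm}(\mathbb C^N).$$

**Lemma 2.** *Let Assumption 2 hold, $M\ge4$ and $Q\le L\lfloor\mu N\rfloor-1$. Put $w=2Q$ if $(Q+1)^2=Mn^2$, and $w=2Q+1$ otherwise. For almost every $(\psi,b,A)$ and every $S$,*
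$$\dim\mathcal V(S)\ge Q^2+1+\frac{w\,|S|}{QM}.\tag{7}$$

Thus any set of echoes contributes at least $2/M$ dimensions per echo, and the $M$ echoes of a target account for its two coordinates. Appendix B proves Lemma 2, and Appendix C deduces Theorem 1.

#### 2) Two or three paths

The parameter count is not sufficient when $M=2$. If $Q>n$, choose $x\in\ker H_1$ and $y\in\ker H_2$ with $xy^H+yx^H\ne0$. This perturbation of $A$ is invisible on both paths, so the FIM is singular. The positions can nevertheless retain a finite bound.

**Proposition 1.** *Let Assumptions 1–3 hold with $L=1$ and $M\in\{2,3\}$. For almost every $(\psi,u,A)$, the matrix $\mathcal I_s$ is nonsingular if $N\le Q<2N$ and $(2N-Q)^2\ge2Q+1$. It is zero if $Q\ge2N$.*

The proof is in Appendix C. With single-element receivers, two or three paths thus support $2N-O(\sqrt N)$ targets in this sense, and four paths support $2N-1$. The square-root growth starts at four paths.

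#### 3) Moving targets

For a target with velocity $v$, sample $i$ in (1) is multiplied by $e^{ji\omega_m}$. Here $\omega_m=-\Omega\Delta t\,\nabla\tau_m(p)\cdot v$, and $\Omega$ is the carrier frequency [2]. Now $\psi$ has $4Q$ entries.

**Theorem 2.** *Let Assumptions 1–3 hold with unknown positions and velocities, $M\ge36$ and $N\ge2$. For almost every $(\psi,u,A)$, the FIM is nonsingular if*
$$Q\le L\big(\lfloor\sqrt{MN^2+3}\rfloor-2\big).$$
*It is singular if $Q>\lfloor\sqrt{Mn^2+3}\rfloor-2$.*

The two conditions are complementary when $L=1$. The proof is in Appendix D. The constant 36 comes from that proof and is not claimed to be necessary.

### B. Deterministic Model

In the deterministic model, $r_m$ has mean $H_m\alpha_m$ with $\alpha_m\in\mathbb C^Q$ unknown. For stationary targets, the FIM of the positions and reflectivities is a Gram matrix of $2Q+2MQ$ vectors in a real space of dimension $2Mn$. It can be nonsingular only if
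$$Q\le\frac{M}{M+1}\,n .\tag{8}$$
When every $H_m$ has rank $n$, the reflectivities absorb any change of position, and the deterministic position information is zero.

For a single array, the deterministic CRLB does not exceed the stochastic one with the same source covariance [12]. This ordering fails for widely separated arrays. Under Theorem 1, throughout $n\le Q\le L\lfloor\mu N\rfloor-1$, the stochastic bound is generically finite. The deterministic bound is infinite there, and so is its average over the reflectivities, the extended Miller-Chang bound used in [2].

## IV. Maximum Likelihood Estimation

A nonsingular FIM excludes only nearby ambiguities. The next result excludes distant ones as well, including ghosts formed from echoes of different targets.

**Theorem 3.** *Let Assumptions 1–3 hold for stationary targets, with*
$$M\ge4,\qquad Q\le L\lfloor N\sqrt M\rfloor-1,\qquad (Q+1)^2<Mn^2 .$$
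*For almost every placement of the array centers and almost every $(\psi,u,A,\sigma^2)$, any scene of $Q$ targets in $\mathcal D$ with the same covariance matrices (2) equals $(\psi,A,\sigma^2)$ up to relabeling of the targets.*

The proof is in Appendix E. The last hypothesis removes only the value $Q=n\sqrt M-1$ for square $M$, where the numbers of equations and unknowns are equal.

Consider a scene for which the conclusions of Theorems 1(a) and 3 hold. Suppose it is observed over $N_c$ coherent processing intervals with independent reflectivities and noise. Let the likelihood be maximized over a compact parameter set that is invariant under relabeling and has the true scene in its interior.

This is a smooth Gaussian model, identifiable up to relabeling, with a nonsingular FIM. Standard ML theory [13, Ch. 5] therefore applies. As $N_c\to\infty$, the suitably relabeled estimate is consistent, and $\sqrt{N_c}(\hat\psi-\psi)$ is asymptotically normal with covariance $\mathcal I_s^{-1}$.

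## V. Numerical Examples

The table evaluates (8) and Theorem 1 for six configurations from [2], with the illustrative choice $N=10$. The last column is the largest $Q$ for which the stochastic FIM is generically nonsingular. The entries come from the formulas and not from simulation.

| $M_t$ | $M_r$ | $L_r$ | Deterministic, at most | Stochastic |
|---|---|---|---|---|
| 6 | 128 | 4 | 39 | 1107 |
| 6 | 32 | 16 | 159 | 2207 to 2216 |
| 6 | 8 | 64 | 626 | 4415 to 4433 |
| 2 | 32 | 4 | 39 | 319 |
| 2 | 8 | 16 | 150 | 639 |
| 2 | 2 | 64 | 512 | 1279 |

For a fixed total $M_rL_r$ of receiving elements and $M\ge4$, the stochastic limit is about $M_rL_rN\sqrt{M_t/M_r}$. Splitting the elements into four times as many arrays roughly halves it, while the deterministic ceiling $L_rN$ falls by a factor of four.

## VI. Conclusions

Under the stochastic model, with generic scenes and waveforms, $M\ge4$ noncoherent paths can locate about $\sqrt M$ times as many stationary targets as there are samples on one path. The threshold for a nonsingular FIM is exact for single-element receivers and for square $M$. In the remaining cases, up to $L_r-1$ values of $Q$ are left undecided.

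These results concern rank and uniqueness. They do not bound the size of the CRLB, which may be very large near the threshold, and they do not imply accurate estimation from a single processing interval. They also rely on known gains and on one covariance matrix, including its off-diagonal entries, being shared by all paths. The size of the bound and its sensitivity to these assumptions remain open.

## Appendix A

This appendix proves Lemma 1. By adding or deleting columns, it suffices to take $K=K'$. By F1, it suffices to treat $X\mapsto(B_mXC_m^T)_m$ with independent complex $B_m,C_m$. The Hermitian statement then follows by setting $C_m=\bar B_m$, since the resulting map commutes with taking adjoints. Dimensions here are complex.

*Injectivity.* Fix $X$ of rank $r\ge1$. For an $N\times N$ matrix $Y$, the bilinear form $(B,C)\mapsto\operatorname{Tr}\{Y^TBXC^T\}$ has matrix $Y\otimes X$. The matrices $Y$ of rank $s$ have codimension $(N-s)^2$. By F3, the set $\{(B,C):BXC^T=0\}$ has codimension at least
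$$\beta(r)=\min_{0\le s\le N}\big[(N-s)^2+sr\big].\tag{9}$$
The $M$ paths together impose codimension at least $M\beta(r)$. Since $M\ge2\mu$,
$$M(N-s)^2+r^2+Msr\ \ge\ 2\mu(N-s)r+2\mu sr\ =\ 2\mu Nr .$$
For $K\le\mu N$ this gives $M\beta(r)\ge r(2K-r)$. The right side is the dimension of the set of matrices of rank $r$, so F2 gives injectivity.

*Surjectivity.* We show that the transposed map $(Y_m)\mapsto\sum_mB_m^TY_mC_m$ is injective. Fix ranks $r_m$ with sum $r\ge1$. The tuples $(Y_m)$ with these ranks form a set of dimension
$$\sum_m r_m(2N-r_m)\le2Nr-r^2/M .$$
Pairing the image with a $K\times K$ matrix $X$ of rank $s$ gives a bilinear form in $(B_m)_m$ and $(C_m)_m$ with matrix $\bigoplus_mY_m\otimes X$, of rank $sr$. By F3, vanishing of the image imposes codimension at least $\min_{0\le s\le K}[(K-s)^2+sr]$. For $K\ge\mu N$,
$$(K-s)^2+\frac{r^2}{M}+sr\ \ge\ \frac{2(K-s)r}{\mu}+\frac{2sr}{\mu}\ \ge\ 2Nr .$$
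Hence F2 applies again. ∎

## Appendix B

This appendix proves Lemma 2. The space $\mathcal V(S)$ is spanned by finitely many vectors that are analytic in $(\psi,b,A)$. By F1, it suffices to attain (7) at one point for each $S$. At that point $A$ may be any Hermitian matrix.

*Step 1: Reduction to a symmetric model.* Define a reference model by two replacements. Replace $a_l^q$ by $\eta(t_q)$, where $t_q\in\mathbb R$ and $\eta(t)=(1,t,\dots,t^{L-1})^T$. Replace $I_n$ in (5) by
$$J=\operatorname{diag}(0,\dots,0,1)\otimes I_N .$$
Let $\rho(S)$ be the maximum of $\dim\mathcal V(S)$ in this model over $(t,b,A)$. By F1, all these maxima are attained at a common point. We show that the actual model attains at least $\rho(S)$.

Take a segment $p_0+te$ in $\mathcal D$ whose line contains no receiver center. Every bearing is strictly monotone along it. The entries of $f_l(t)=a_l(p_0+te)$ are thus linearly independent analytic functions, so their Wronskian has isolated zeros. Move $p_0$ along the segment so that all the matrices
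$$F_l=\big[f_l(0),\,f_l'(0),\,\dots,\,f_l^{(L-1)}(0)/(L-1)!\big]$$
are invertible. Then $F_l^{-1}f_l(t)=\eta(t)+O(t^L)$.

Put $p^q=p_0+\delta t_qe$ and $U_l=\operatorname{diag}(1,\delta^{-1},\dots,\delta^{1-L})F_l^{-1}$. As $\delta\to0$,
$$U_la_l^q\to\eta(t_q),\qquad \delta^{2L-2}U_lU_l^H\to\nu_l\operatorname{diag}(0,\dots,0,1),\qquad \nu_l>0 .\tag{10}$$
On path $(k,l)$, use $\nu_l^{1/2}$ times the reference vectors $b_m^q$, and apply the congruence by $\nu_l^{-1/2}U_l\otimes I_N$. Up to nonzero scalar factors, the spanning vectors of $\mathcal V(S)$ converge to those of the reference model. Hence $\dim\mathcal V(S)\ge\rho(S)$ for small $\delta$.

*Step 2: The empty set.* Let $\kappa=\lfloor\mu N\rfloor$, so that $\kappa\ge2N$. Divide the targets into $L'$ groups of sizes $Q_1,\dots,Q_{L'}$ as follows.

If $Q<N$, use one group. Otherwise let $L'=\lceil(Q+1)/\kappa\rceil\le L$. Then $L'N\le Q\le L'\kappa-1$, where for $L'\ge2$ the first inequality follows from $Q\ge(L'-1)\kappa$. We can therefore choose
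$$N\le Q_1\le\kappa-1,\qquad N\le Q_i\le\kappa\quad(2\le i\le L').$$

Set $t_q=i$ in group $i$, and pass to the basis $\eta(1),\dots,\eta(L)$. Then $H_m$ is block diagonal, with arbitrary blocks $B_{mi}\in\mathbb C^{N\times Q_i}$, followed by $L-L'$ zero block rows. The matrix $J$ becomes $\gamma\gamma^T\otimes I_N$, where $\gamma_i=\prod_{i'\ne i}(i-i')^{-1}\ne0$.

Choose generic blocks. By Lemma 1, applied to each block of $X$, the map $X\mapsto(H_mXH_m^H)_m$ is injective. The $(1,1)$ blocks of its image form a space of dimension $Q_1^2<MN^2$. This space misses some tuple $(P_m)$ of positive definite matrices. Replacing $B_{m1}$ by $P_m^{-1/2}B_{m1}$ preserves injectivity and makes the space miss $(I_N)_m$. The noise direction is then independent of the image, so
$$\rho(\emptyset)=Q^2+1 .\tag{11}$$

*Step 3: The set $S_*$ of all pairs.* We show that
$$\rho(S_*)\ge Q^2+1+w .\tag{12}$$

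If $Q<N$, take $A=I$. On each path the variations $E_{qm}$ give all $(1,1)$ blocks $ZB_{m1}^H+B_{m1}Z^H$. Together they span
$$M(2NQ-Q^2)\ge4Q(Q+2)\ge(Q+1)^2+1$$
dimensions, which proves (12).

If $Q\ge N$, take $A_{11}=I$ and $A_{ii'}=0$ for $i,i'\ge2$. For $i\ge2$, choose $A_{i1}=A_{1i}^H$ generically, so that every $A_{i1}B_{m1}^H$ has rank $N$.

For $i\ge2$, a variation $Z$ of $B_{mi}$ produces $ZA_{i1}B_{m1}^H$ in block $(i,1)$, its adjoint in block $(1,i)$, and nothing else. This block is arbitrary. Modulo such blocks, a variation of $B_{m1}$ produces an arbitrary Hermitian $(1,1)$ block. These variations give $(2L'-1)MN^2$ real dimensions. Matrices $X$ supported on groups $2,\dots,L'$ add $(Q-Q_1)^2$ more.

Since $Q_1+1\le\kappa$, $Q-Q_1\le(L'-1)\kappa$ and $\kappa^2\le MN^2$,
$$\begin{aligned}(Q+1)^2&=(Q-Q_1)^2+2(Q_1+1)(Q-Q_1)+(Q_1+1)^2\\&\le(Q-Q_1)^2+(2L'-1)MN^2 .\end{aligned}$$
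Strict inequality proves (12). Equality forces $\kappa^2=MN^2$ and $Q+1=L'\kappa$. If then $L'=L$, we have $w=2Q$, and (12) holds. If $L'<L$, the noise direction supplies one further dimension, because its $(L,L)$ block is nonzero.

*Step 4: Averaging.* Let $f(S)=\rho(S)-\rho(\emptyset)$. The reference model is symmetric under permutations of the targets and of the paths. Hence $f$ is invariant under a group that acts transitively on the $QM$ pairs.

Order the pairs, and let $\chi(e)$ be the increase of $f$ when pair $e$ is added to all its predecessors. Then $\sum_e\chi(e)=f(S_*)$. Adding a subspace to a smaller space raises the dimension at least as much as adding it to a larger one. This gives the greedy inequality [10]
$$f(S)\ge\sum_{e\in S}\chi(e).$$
Averaging it over all images of $S$ under the group yields $f(S)\ge|S|f(S_*)/(QM)$. With (11), (12) and Step 1, this proves (7). ∎

## Appendix C

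This appendix proves Theorem 1 and Proposition 1.

*Part (a).* Fix $(\psi,b,A)$ satisfying (G1)–(G3) and (7). Then $\dim\mathcal N=Q^2+1$, and
$$\dim\mathcal V(S)-\dim\mathcal N\ge2|S|/M\quad\text{for all }S .\tag{13}$$
The derivative of $R$ along a displacement $\xi=(\xi^1,\dots,\xi^Q)$ of the targets is
$$\sum_{q,m}\big(\nabla\tau_m(p^q)\cdot\xi^q\big)E_{qm}(\dot b_m^q)+G\xi .\tag{14}$$
The linear map $G$ contains the gain and bearing terms and does not depend on $\dot b$. We must show that, for almost every $\dot b$, no unit vector $\xi$ puts (14) in $\mathcal N$.

For each $q$, partition $\mathbb R^2$ into the origin, the $M$ punctured lines orthogonal to the gradients $\nabla\tau_m(p^q)$, and the open remainder. These pieces have dimensions $0$, $1$ and $2$. By (G2), the number of nonzero coefficients of target $q$ in (14) is respectively $0$, $M-1$ and $M$.

On a product of pieces of total dimension $d\ge1$, the set $S$ of pairs with nonzero coefficient is therefore fixed, and $|S|\ge Md/2$. By (13), the expression (14) modulo $\mathcal N$ has rank at least $d$ as a function of $\dot b$. The unit vectors in the product form a manifold of dimension $d-1$. By F5, almost every $\dot b$ gives no zero on this manifold. There are finitely many products, so $\mathcal I_s$ and the FIM are nonsingular almost everywhere.

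*Part (b).* Here $(Q+1)^2>Mn^2=\dim\mathbb H$, so the partial derivatives of $R$ are linearly dependent.

*Part (c).* By (10), there are $L$ points at which the vectors $a_l$ form a basis of $\mathbb C^L$ for every $l$. Place at least $\lceil\mu N\rceil$ targets at each point, keeping $b$ free. In these bases $H_m$ is block diagonal with arbitrary blocks. Lemma 1 shows that $X\mapsto(H_mXH_m^H)_m$ is onto $\mathbb H$ for generic blocks. By F1, it is onto for almost every $(\psi,b)$. Thus $\mathcal N=\mathbb H$ and $\mathcal I_s=0$.

For $\tilde\psi$ near $\psi$, this map has a right inverse that is continuous in $\tilde\psi$. The small change in $R$ can therefore be cancelled by a small change in $A$, which preserves $A\succ0$. ∎

*Proposition 1.* For $L=1$, absorb the generically nonzero scalars $a_l^q$ into $b_m^q$. The actual and reference models then coincide. Since $Q\ge N$, each $H_mA$ generically has rank $N$, so $\mathcal V(S_*)=\mathbb H$.

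For $Q<2N$, the row spaces of $H_1$ and $H_2$ intersect in dimension at least $2N-Q$. Hence $P_1H_1=P_2H_2$ for some $P_1,P_2$ with $2N-Q$ independent rows. Every tuple $Z_m=H_mXH_m^H$ then satisfies $P_1Z_1P_1^H=P_2Z_2P_2^H$, which is a set of $(2N-Q)^2$ independent real constraints. It follows that
$$f(S_*)\ge(2N-Q)^2-1\ge2Q .$$
Step 4 of Appendix B gives (13). The argument for nonsingularity of $\mathcal I_s$ in part (a) needs only (G1)–(G3), (13) and $M\ge2$, so it applies.

For $Q\ge2N$, Lemma 1 gives surjectivity with four paths, and hence with fewer. Thus $\mathcal I_s=0$. ∎

## Appendix D

This appendix proves Theorem 2. The singularity statement is the count $Q^2+4Q+1>Mn^2$. For the other statement put $K=\lfloor\sqrt{MN^2+3}\rfloor-2$. Then
$$K^2+4K+1\le MN^2,\qquad 2N<K\le\mu N-1,\qquad \mu\ge6 .\tag{15}$$

*Reduction to one block.* Regard the Doppler-modulated samples of $s_k$ and $s_k'$ as free variables, as in (4). The Jacobian of $R$ is analytic in these samples, $\psi$ and $A$. By F1, one point of full column rank suffices.

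Choose $L$ points satisfying (G1) and (G2) at which the vectors $a_l$ form a basis for every $l$. Place at most $K$ targets at each, and take $A=I$. Multiply $\dot b$ by a large constant and divide the position columns of the Jacobian by it. In the limit, only the delay terms of those columns remain. It is enough to prove full rank in this limit.

In the chosen bases, the steering matrices and their remaining variations are block diagonal. We show that, generically, the equations of each occupied diagonal block force its unknowns and the noise perturbation to vanish. Lemma 1 then forces the off-diagonal blocks of $X$ to vanish. It suffices to consider a block with $K$ targets, since a smaller block uses a subset of its columns.

Let $T=\operatorname{diag}(1,\dots,N)$, and write $[T,Z]=TZ-ZT$. The block equations are
$$B_mXB_m^H+j[T,B_mW_mB_m^H]+\dot B_m\Delta_mB_m^H+B_m\Delta_m\dot B_m^H=-\epsilon\gamma_mI_N,$$
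with constants $\gamma_m>0$. The diagonal matrices of Doppler and delay perturbations are
$$W_m=\lambda_{m1}W^{(1)}+\lambda_{m2}W^{(2)},\qquad \Delta_m=\lambda_{m1}\Delta^{(1)}+\lambda_{m2}\Delta^{(2)},$$
where $(\lambda_{m1},\lambda_{m2})=\nabla\tau_m$ at the chosen point.

By F1, we may replace $\bar B_m$ by an independent matrix $C_m$, replace the conjugate of $\dot B_m$ by zero, and allow complex unknowns. Absorbing $j$ into $W_m$ leaves
$$B_mXC_m^T+[T,B_mW_mC_m^T]+\dot B_m\Delta_mC_m^T=-\epsilon\gamma_mI_N .\tag{16}$$

We apply F2 to the unknowns $(X,W^{(1)},W^{(2)},\Delta^{(1)},\Delta^{(2)},\epsilon)$, classified by
$$r=\min_m\ \min_{\lambda\in\mathbb C}\operatorname{rank}(X+\lambda W_m).$$
Count a matrix of rank $r$, four diagonal matrices, $\epsilon$ and $\lambda$. This shows that class $r$ has dimension at most
$$\min\{r(2K-r)+4K+2,\ K^2+4K+1\}.\tag{17}$$
By F4, a lower bound on the codimension imposed by (16) may be computed with zero right side and on any linear subspace of the variables $(B_m,\dot B_m,C_m)$.

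*The case $r\ge1$.* Set $\dot B_m=0$. Pairing the left side of (16) with $Y$ gives a bilinear form with matrix $Y\otimes X+[T,Y]\otimes W_m$.

Let $Y$ have rank $s$. Choose an invertible $s\times s$ submatrix $Y_0$, and let $Y_1$ be the corresponding submatrix of $[T,Y]$. Triangularizing $Y_0^{-1}Y_1$ makes $Y_0\otimes X+Y_1\otimes W_m$ equivalent to a block triangular matrix with $s$ diagonal blocks of the form $X+\lambda W_m$. Its rank is at least $sr$. By F3, the total codimension is at least $M\beta(r)$, with $\beta$ as in (9).

This is at least (17) in each of the following ranges.

- For $r=1$, $M\beta(1)=MN\ge6K+1$ by (15).
- For $r\ge2N$, $M\beta(r)=MN^2\ge K^2+4K+1$.
- For $2\le r\le2N$, use $\beta(r)\ge Nr-r^2/4$. The function $\phi(r)=M(Nr-r^2/4)-r(2K-r)-4K-2$ is concave, so it suffices to check the endpoints. By (15), $\phi(2)\ge\frac32MN-8\mu N>0$ and $\phi(2N)\ge(K-2N)^2-1\ge0$.

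*The case $r=0$.* Now $X$ is diagonal. If only $\epsilon$ is nonzero, (16) has no solution. Otherwise, by (G2), there is an index $q$ such that the $q$th diagonal entries $(x,\omega,\delta)$ of $(X,W_m,\Delta_m)$ are not all zero on at least $M-1$ paths.

On such a path, set all columns of $B_m,\dot B_m,C_m$ except the $q$th to zero. The homogeneous equations become
$$\big(x+(i-i')\omega\big)b_ic_{i'}+\delta\,\dot b_ic_{i'}=0,\qquad 1\le i,i'\le N .$$
If $\delta\ne0$, set $b=0$. The condition $\dot bc^T=0$ has codimension $N$.

If $\delta=0$, then $bc^T$ is supported on at most one diagonal. Hence $b=0$, or $c=0$, or each has a single nonzero entry. The codimension is at least $\min(N,2N-2)=N$.

The total codimension is thus at least $(M-1)N\ge4K+2$, and F2 completes the proof. ∎

## Appendix E

This appendix proves Theorem 3. Say that a point $p\in\mathcal D$ *hits* the pair $(q,(k,l'))$ on path $(k,l)$ if
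$$\tau_{kl}(p)\equiv\tau_{kl'}(p^q)\pmod{\Delta t}.$$
A target at $p$ can share a waveform sample with a true pair only by hitting it. By (G3), a point hits at most one pair on each path. The points with a hit on a given path lie on finitely many nondegenerate ellipses. Ellipses of different paths have different pairs of foci, so only finitely many points have hits on two or more paths.

*Step 1: For almost every placement and $\psi$, a point with hits on all $M$ paths is a true target.*

Such a point solves one of countably many systems
$$\tau_{kl}(p)=\tau_{k,\pi(k,l)}\big(p^{q(k,l)}\big)+i_{kl}\Delta t\quad\text{for all }(k,l),$$
with integers $i_{kl}$. Fix one system.

Some array center $z$ is absent from at least two of its equations. If $M_t\ge2$, take $z=x_1$, which is absent from $(M_t-1)M_r\ge2$ equations. If $M_t=1$, take $z=y_l$ for a value $l$ that $\pi$ assumes at most once. This center occurs in at most two of the $M\ge4$ equations.

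Fix $\psi$ and the other centers generically. Two equations not involving $z$ leave finitely many candidates $p$, independent of $z$. Let $p$ be a candidate that is not a true target. The equation of a path through $z$ has one of the forms
$$|z-p|=\text{const},\qquad |z-p|-|z-p^q|=\text{const}.$$
Either confines $z$ to a null set. Fubini's theorem and a countable union prove the claim.

*Step 2: Competing scenes that leave some pair unhit.*

Fix a placement and $\psi$ for which Step 1 and (G1)–(G3) hold, and for which (7) holds for almost every $(b,A)$. Here $w=2Q+1$. Let $\mathcal U$ be the open set, of full measure, of those $(u,A,\sigma^2)$ for which (7) holds for all $S$.

Consider a competing scene $y=(\tilde\psi,\tilde A,\tilde\sigma^2)$, allowing any Hermitian $\tilde A$ and real $\tilde\sigma^2$. Put $d_q=2$, $1$ or $0$ according as $\tilde p^q$ has hits on no path, exactly one path, or at least two paths. Let $d=\sum_qd_q$. Then $y$ lies on one of finitely many manifolds of dimension $Q^2+1+d$, which do not depend on $(u,A,\sigma^2)$.

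The point $\tilde p^q$ hits at most $M(1-d_q/2)$ pairs. The set $S$ of true pairs hit by no competing target therefore satisfies $|S|\ge Md/2$.

On the product of $\mathcal U$ with the manifold containing $y$, define
$$\Psi=R(\psi,A,\sigma^2;u)-R(y;u).$$
The two scenes sample each $s_k$ at no more than $2M_rNQ\le D$ instants. The instants of a pair in $S$ are used by no other true pair and by no competing target. By interpolation in (3), we can vary those samples arbitrarily while holding all the others fixed. Varying $A$ and $\sigma^2$ as well shows that the image of the differential of $\Psi$ contains $\mathcal V(S)$.

If $S\ne\emptyset$, the rank of this differential is thus at least
$$Q^2+1+\frac{(2Q+1)|S|}{QM}\ >\ Q^2+1+\frac{2|S|}{M}\ \ge\ Q^2+1+d .$$
By F5, for almost every $(u,A,\sigma^2)$ no competing scene with $S\ne\emptyset$ satisfies $\Psi=0$.

*Step 3: Competing scenes that hit every pair.*

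If $S=\emptyset$, the $Q$ competing targets hit all $QM$ pairs, so each has hits on all paths. By Step 1, each is a true target. By (G3), a true target hits only its own pairs, so each true target occurs exactly once. After relabeling, $\tilde\psi=\psi$. Since $\dim\mathcal N=Q^2+1$, equality of the covariance matrices gives $\tilde A=A$ and $\tilde\sigma^2=\sigma^2$. ∎

## Appendix F: Standard Facts on Rank and Dimension

Dimensions in F2–F4 are complex. The underlying dimension theorems can be found in [14].

**F1 (Generic rank).** A real-analytic function on a connected open set is either identically zero or nonzero almost everywhere. Hence an analytic matrix attains its maximal rank almost everywhere. Also, a nonzero polynomial in independent complex variables $(B,C)$ does not vanish identically on $C=\bar B$.

**F2 (Incidence count).** Let the matrix $P(x)$ depend polynomially on $x\in\mathbb C^a$. Suppose the nonzero vectors $y$ are covered by finitely many constructible sets $V_i$. Suppose also that, for each $y\in V_i$, the set $\{x:P(x)y=0\}$ is empty or has codimension at least $\dim V_i$. Then $P(x)$ is generically injective.

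Indeed, $\{(x,y):y\ne0,\ P(x)y=0\}$ has dimension at most $a$, and each of its nonempty fibers over $x$ has dimension at least one.

**F3 (Geometric rank [9]).** For a trilinear form $\Theta$, the set $\{(x,y):\Theta(x,y,\cdot)=0\}$ has codimension
$$\min_i\Big[\,i+\operatorname{codim}\{z:\operatorname{rank}\Theta(\cdot,\cdot,z)=i\}\Big].$$
Both numbers equal the codimension of $\{(x,z):\Theta(x,\cdot,z)=0\}$. This follows by stratifying according to rank, first over $x$ and then over $z$.

**F4 (Cones).** Let a polynomial map be homogeneous of positive degree. By scaling and upper semicontinuity of fiber dimension, no fiber has larger dimension than the zero fiber $Z$. Every component of $Z$ contains the origin. Hence, for any linear subspace $\Lambda$, the codimension of $Z$ is at least that of $Z\cap\Lambda$ in $\Lambda$.

**F5 (Transversality; compare [11]).** Let $\Psi(x,y)$ be smooth, with $x$ in an open subset of $\mathbb R^a$ and $y$ in a $d$-dimensional manifold. For almost every $x$, there is no $y$ at which $\Psi=0$ and the differential of $\Psi$ has rank greater than $d$.

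Indeed, near such a point the zero set lies in a submanifold of dimension $a-1$. Countably many of these submanifolds cover all such points, and their projections to $\mathbb R^a$ are null.
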